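\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{example}{Example}

\newcommand{\tally}{\texttt{TALLY}}
\newcommand{\mat}{\texttt{MATRIX}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hv}{\hat{v}}
\newcommand{\tH}{\mathsf{H}}
\newcommand{\tL}{\mathsf{L}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tZ}{\mathsf{Z}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{\textbf{Strict and Sequentially Rational Dynamic Mechanisms with Interdependent Valuations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study infinite horizon mechanism design with interdependent valuations, where agents report their types before each allocation and their realized valuations after it. In the mechanism of \citet{Mezzetti04}, an agent is indifferent about the second report. The mechanism of \citet{NZND15} removes the indifference, but truthful reporting then ceases to be sequentially rational. We show that one can have both strictness and sequential rationality. For countable type spaces, finitely many allocations, bounded and exactly observed valuations, and arbitrary Markov transitions, we give an efficient, ex-post incentive compatible and ex-post individually rational mechanism with public reports. It has a sequential equilibrium in which types are always reported truthfully and \emph{every} second stage report, on or off the path, is the unique best reply. In each round with at most one false type report, the honest agents report their true valuations and strictness holds ex post. Ex-post strictness cannot in general be extended to two false reports. We also characterize the allocation rules and equilibrium payments of the stationary mechanisms that have these incentive properties. In finite environments with noisy payoffs, a strict second stage can rule out exact efficiency, but in Bayesian equilibrium it is always compatible with an arbitrarily small welfare loss.
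\end{abstract}

\section{Introduction}

Consider a hospital that sends scans to an outside vendor every week. The vendor knows how good its staff currently is, and the hospital finds out when the work comes back. The hospital's valuation therefore depends on the vendor's private \emph{type}, which changes over time. A planner would like to assign the work exactly when it is worth its cost.

A natural scheme asks the hospital afterwards what the work was worth, and pays the vendor accordingly. A poor vendor is then deterred from overstating its quality, provided the hospital would really report its disappointment. But the hospital's valuation is sunk by that time. If its answer does not affect its own payment, it has no reason to answer accurately. If it is fined whenever its answer disagrees with the vendor's claim, it has a positive reason to conceal the lie. The report needs a strict incentive precisely after somebody has lied. This paper provides one.

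\subsection{Prior work}

Under private values, efficient dynamic mechanisms were given by \citet{BV10} and \citet{AS13}. Under interdependent values, a single stage of reporting is in general not enough \citep{JM01}. \citet{Mezzetti04} added a second stage in which realized payoffs are reported. In his mechanism a truthful payoff report is optimal after every history, because the report has no effect on its sender. \citet{NZ13} made this report strictly optimal on the equilibrium path, by fining each agent for the distance between her report and the valuation predicted by the reported types.

The closest work to ours is \citet{NZND15}, from which we also take the outsourcing example. Their mechanism \mat\ carries these individual fines to a dynamic setting. Their main theorem says that it is efficient, ex-post incentive compatible and strict in the second stage, under independent type transitions, subset allocations and peer influenced valuations. They point out that \mat, unlike Mezzetti's mechanism, fails subgame perfection when type reports are public. They leave open whether their domain restrictions are needed, and which other mechanisms have the same guarantees.

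Later papers advance the dynamic theory in other directions. \citet{HL16} use payoff reports to obtain efficiency together with budget balance when types are independent. \citet{Liu18} and \citet{Noda19} obtain efficient implementation from conditions on the correlation of types across time. To our knowledge, no earlier mechanism for general environments makes the second stage both strict and sequentially rational.

\subsection{Contributions}

Our mechanism, \tally, replaces the individual fines of \mat\ with a common fine on the \emph{total} of the reported valuations. An agent who has lied can compute how much her lie has moved this total, so she corrects for it in her own report. Once she does, every other agent strictly prefers the truth. Table~\ref{tab} shows the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}\hline
Mechanism & No false type report & One false type report\\ \hline
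\citet{Mezzetti04} & weakly optimal & weakly optimal\\ \hline
\mat\ \citep{NZND15} & strictly optimal & may be suboptimal\\ \hline
\tally\ (this paper) & strictly optimal & strictly optimal\\ \hline
\end{tabular}
\caption{The status of a true valuation report for an agent who reported her true type.}
\label{tab}
\end{table}

Our results are as follows. The first three concern countable type spaces, finitely many allocations, and bounded valuations that are observed exactly.
\begin{itemize}
\item \tally\ is efficient and ex-post incentive compatible. It has a sequential equilibrium with truthful type reports that is strict at every second stage information set (Theorem~\ref{thm:main}). None of the three assumptions of \citet{NZND15} is needed. It can be made individually rational, and on their domain it can be run with the same equilibrium payments as \mat\ (Theorem~\ref{thm:ir}).
\item Strictness holds ex post in rounds with at most one false type report. It holds ex post in all rounds if the total valuation is additively separable in the types. In general it cannot hold ex post in all rounds, even with two agents (Proposition~\ref{prop:two}).
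\item Every stationary ex-post incentive compatible two-stage mechanism with bounded payments can be given the same incentive guarantees without changing its truthful outcome. We describe all these outcomes by linear inequalities on the payments (Theorem~\ref{thm:char}).
\item If payoffs are noisy, a strict second stage can make exact efficiency impossible (Proposition~\ref{prop:noise}). In every finite noisy environment, a mechanism with private messages attains a strict second stage and welfare within any $\varepsilon>0$ of the optimum, in perfect Bayesian equilibrium (Theorem~\ref{thm:noise}).
\end{itemize}

Removing the domain restrictions is the easy part, and follows the team payments of \citet{Mezzetti04} and \citet{AS13}. The main contribution is strictness off the equilibrium path. The general idea of enforcing a report by checking it against what the others jointly know goes back to \citet{PS86}. Here the types need not contain any such redundancy, since the lie itself creates it.

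Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} analyzes \tally. Section~\ref{sec:general} contains the extensions and impossibility results, and Section~\ref{sec:concl} concludes.

\section{Background and Model}
\label{sec:model}

Agents $N=\{1,\dots,n\}$, $n\ge2$, interact in rounds $t=0,1,\dots$. In round $t$, agent $i$ privately observes a type $\theta_{i,t}$ in a finite or countably infinite set $\Theta_i$. Let $\Theta=\prod_i\Theta_i$. The allocation set $A$ is finite. The valuations $v_i:A\times\Theta\to\mathbb R$ satisfy $|v_i|\le M$ for some $M>0$, and we write $V=\sum_i v_i$. Utility is the discounted sum of valuations and payments received, with a common discount factor $\delta\in(0,1)$.

The profile $\theta_0$ has distribution $\mu$, and $\theta_{t+1}$ has distribution $F(\cdot\mid a_t,\theta_t)$. Both are arbitrary and commonly known. For a bounded function $f$ on $\Theta$, put $\E_{a,\theta}f=\sum_{\theta'}F(\theta'\mid a,\theta)f(\theta')$.

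\paragraph{\sc The restricted domain}
We use the following assumptions of \citet{NZND15} only for comparison.
\begin{itemize}
\item SMTT (independent transitions): $F(\theta'\mid a,\theta)=\prod_iF_i(\theta_i'\mid a,\theta_i)$.
\item SA (subset allocation): $A=2^N$.
\item PIV (peer influenced valuations): $v_i(a,\theta)$ depends only on $a$ and the types of its members, and is zero if $i\notin a$.
\end{itemize}

\paragraph{\sc Efficient allocation}
The optimal welfare $W$ is the unique bounded solution of
\[
W(\theta)=\max_{a\in A}Q(a,\theta),\qquad Q(a,\theta)=V(a,\theta)+\delta\,\E_{a,\theta}W .
\]
An allocation rule is \emph{efficient} (EFF) if it selects a maximizer at every $\theta$. We fix one such rule $a^*$.

\paragraph{\sc Two-stage mechanisms}
In the first stage of a round, the agents simultaneously report types $\hth_i$, and the designer chooses $a(\hth)$. In the second stage, each agent privately observes $y_i=v_i(a(\hth),\theta)$. The agents then simultaneously report numbers $\hv_i\in[-B,B]$, where $B=(2n+1)M$, and agent $i$ receives $p_i(\hth,\hv)$. \emph{The reports of each stage are published at the end of that stage.} A \emph{stationary mechanism} is a pair $\langle a,p\rangle$, with $p$ bounded and measurable, that is used in every round.

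\begin{definition}[w.p.\ EPIC and w.p.\ EPIR]
Suppose play starts at an arbitrary profile $\theta_t$, and all agents other than $i$ always report their true types and valuations. A mechanism is \emph{within period ex-post incentive compatible} (w.p.\ EPIC) if, for all $i$ and $\theta_t$, doing the same maximizes $i$'s expected utility conditional on $\theta_t$. Its second stage is \emph{strictly EPIC} if, after true type reports, every false valuation report is strictly worse. It is \emph{within period ex-post individually rational} (w.p.\ EPIR) if the truthful expected utility is always nonnegative.
\end{definition}

These are the notions of \citet{NZND15}. They assume that the others keep reporting true valuations after $i$ lies, without asking whether they want to.

\paragraph{\sc Incentives off the equilibrium path}
To ask that question we use sequential equilibrium \citep{KW82}. Each agent's continuation strategy must be optimal at each of her information sets. Beliefs must be limits of those given by Bayes' rule when every message is independently replaced, with vanishing probability, by a \emph{tremble} with an everywhere positive density.

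Since valuation reports form a continuum, we specify the reference measure. At a given public history, a pure strategy prescribes only countably many reports to an agent. We use Lebesgue measure plus the counting measure on this set. For type reports we use the counting measure.

\begin{definition}[Sequentially strict incentive compatibility, SSIC]
A stationary mechanism is SSIC if it has a pure sequential equilibrium with the following properties.
\begin{itemize}
\item[(S1)] At every history each agent reports her true type. This remains optimal if she learns all past and current types.
\item[(S2)] At every second stage information set, a report at distance $d$ from the prescribed one lowers the agent's expected continuation utility by at least $d^2$.
\item[(S3)] In every round with at most one false type report, whatever happened earlier, each agent whose type report was true reports her true valuation. In such a round, the bound in (S2) holds for every agent even if she learns all past and current types.
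\end{itemize}
\end{definition}

An agent who has just lied about her type is not required to report her true valuation. This is unavoidable. With private values drawn independently across agents and rounds, her second stage problem does not depend on her true type, so different types cannot strictly prefer different reports.

\section{The \tally\ Mechanism}
\label{sec:main}

Call a bounded function $h_i:\Theta_{-i}\to\mathbb R$ an \emph{admissible offset} if $\E_{a,\theta}h_i$ does not depend on $\theta_i$. Constants are always admissible. Under SMTT every bounded $h_i$ is admissible.

\begin{mechanism}[\tally]
Fix admissible offsets $h_1,\dots,h_n$. Given the type reports $\hth$, choose $a=a^*(\hth)$. Given the valuation reports $\hv$, compute the \emph{discrepancy}
\begin{equation}\label{eq:D}
D=\sum_{j\in N}\hv_j-V(a,\hth),
\end{equation}
and pay agent $i$
\begin{equation}\label{eq:pay}
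p_i(\hth,\hv)=\sum_{j\ne i}\hv_j+\delta\,\E_{a,\hth}h_i-h_i(\hth_{-i})-D^2 .
\end{equation}
\end{mechanism}

Under SMTT, SA and PIV, let $W_{-i}(\theta_{-i})$ be the optimal welfare when allocations must exclude agent $i$. The payment of \mat\ is (\ref{eq:pay}) with $h_i=W_{-i}$ and with $(\hv_i-v_i(a,\hth))^2$ in place of $D^2$.

\subsection{Efficiency and incentive compatibility}

\begin{theorem}\label{thm:main}
In every environment of Section~\ref{sec:model} and for all admissible offsets, \tally\ is EFF and w.p.\ EPIC, its second stage is strictly EPIC, and it is SSIC.

If $V$ has the form $V(a,\theta)=\sum_jV_j(a,\theta_j)$, the equilibrium can be chosen so that the conclusions of (S3) hold in every round, however many type reports are false.
\end{theorem}

\begin{proof}
EFF holds by the choice of $a^*$. We prove the rest in five steps.

\medskip\noindent\emph{Step 1: two properties of the payments.}
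The later steps use only the following facts about the mechanism $\langle a,p\rangle$.
\begin{itemize}
\item[(P1)] $p_i(\hth,\hv)=r_i(\hth,\hv_{-i})-D^2$ for a bounded function $r_i$.
\item[(P2)] There is a bounded $U_i:\Theta\to\mathbb R$ such that for all $\theta$ and all $\hth=(\hth_i,\theta_{-i})$, with $a=a(\hth)$,
\[
v_i(a,\theta)+r_i\bigl(\hth,v_{-i}(a,\theta)\bigr)+\delta\,\E_{a,\theta}U_i\le U_i(\theta),
\]
and equality holds if $\hth_i=\theta_i$.
\end{itemize}
Property (P1) is clear from (\ref{eq:pay}). For (P2), take $U_i=W-h_i$. Admissibility gives $\E_{a,\hth}h_i=\E_{a,\theta}h_i$, so the left side equals $Q(a,\theta)-h_i(\theta_{-i})$. This is at most $U_i(\theta)$, with equality for $a=a^*(\theta)$.

\medskip\noindent\emph{Step 2: utility against truthful opponents.}
Suppose all agents other than $i$ report true types and valuations from round $t$ on. By (P1) and (P2), whatever $i$ does, her payoff in a round $s\ge t$ is at most
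\[
U_i(\theta_s)-\delta\,\E_{a_s,\theta_s}U_i-D_s^2 .
\]
Take the discounted sum and its expectation, conditional on the whole history up to and including $\theta_t$. Since $U_i$ is bounded, the sum telescopes, and her utility is at most
\begin{equation}\label{eq:bound}
U_i(\theta_t)-\E\sum_{s\ge t}\delta^{s-t}D_s^2 .
\end{equation}
If she is truthful, all inequalities are equalities and all $D_s$ vanish, so she gets $U_i(\theta_t)$. This proves w.p.\ EPIC. After true type reports, a false valuation report makes $D_t\neq0$, so the second stage is strictly EPIC.

\medskip\noindent\emph{Step 3: the corrected report.}
In the second stage, agent $j$ can compute her \emph{corrected report}
\begin{equation}\label{eq:rho}
\rho_j=y_j+V(a,\hth)-V\bigl(a,(\theta_j,\hth_{-j})\bigr)\in[-B,B].
\end{equation}
It equals her true valuation if $\hth_j=\theta_j$. If everyone sends the corrected report, then
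\begin{equation}\label{eq:cancel}
D=V(a,\theta)-V(a,\hth)-\sum_{j\in N}\Bigl[V\bigl(a,(\theta_j,\hth_{-j})\bigr)-V(a,\hth)\Bigr].
\end{equation}
Only agents with $\hth_j\ne\theta_j$ contribute to the sum. If $j$ is the only such agent, then $(\theta_j,\hth_{-j})=\theta$. Hence $D=0$ whenever at most one type report is false. If $V$ is additively separable, (\ref{eq:cancel}) vanishes for all $\theta$ and $\hth$.

\medskip\noindent\emph{Step 4: strategies and beliefs.}
Every agent always reports her true type. Let each message of round $s$ tremble with probability $\lambda^{K_s}$, where $K_s=(2n+1)^s$ and $\lambda\downarrow0$. The tremble densities depend only on the public history, and for valuation reports they are constant outside the countable set of prescribed reports. We define the second stage strategies by induction on the round.

Suppose they are defined before round $t$, and fix a public history ending with the type reports of round $t$. It determines the allocations. Let $\Omega$ be the countable set of paths $\omega=(\theta_0,\dots,\theta_t)$ with
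\[
\pi(\omega)=\mu(\theta_0)\prod_{s<t}F(\theta_{s+1}\mid a_s,\theta_s)>0 .
\]
Each agent's information sets at this public history form a partition of $\Omega$.

Given $\omega$, each recorded message either is or is not the prescribed one. A message of round $s$ has likelihood
\[
(1-\lambda^{K_s})\,\mathbf 1\{\text{it is prescribed}\}+\lambda^{K_s}\varphi,
\]
where $\varphi>0$ is the tremble density at that message and does not depend on $\omega$. The weight of $\omega$ in Bayes' rule is $\pi(\omega)$ times the product of these likelihoods. Only finitely many patterns of prescribed and unprescribed messages are possible. The weight is therefore
\[
c(\omega)\,\lambda^{\kappa(\omega)}\,(1+o(1))\qquad\text{uniformly in }\omega,
\]
where $c>0$, $\sum_\omega c(\omega)<\infty$, and $\kappa(\omega)$ is the sum of $K_s$ over the unprescribed messages.

Define the \emph{rank} of an information set $I$ as $\kappa(I)=\min_{\omega\in I}\kappa(\omega)$. The limit belief at $I$ is proportional to $c$ on $\{\omega\in I:\kappa(\omega)=\kappa(I)\}$ and is zero elsewhere. The same calculation without the messages of round $t$ gives the first stage beliefs.

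Earlier rounds contribute at most $2n\sum_{s<t}K_s=K_t-1$ to $\kappa(\omega)$. Consequently,
\begin{equation}\label{eq:rank}
\kappa(\omega)<2K_t\iff\text{at most one type report of round $t$ is false at }\omega .
\end{equation}
At every information set of rank below $2K_t$, prescribe the corrected report. Treat the finitely many remaining ranks $m$ in increasing order. For each $m$, choose the reports at all information sets of rank $m$, jointly for all agents, to minimize
\begin{equation}\label{eq:team}
\sum_{\omega:\,\kappa(\omega)=m}c(\omega)\,D(\omega)^2 ,
\end{equation}
where $D(\omega)$ is the discrepancy of the reports prescribed at $\omega$. This is a quadratic team problem in the sense of \citet{Radner62}.

The problem is well defined: an information set containing a path with $\kappa(\omega)=m$ has rank at most $m$, so its report is either already fixed or is one of the variables. A minimizer exists, because the variables range over a countable product of copies of $[-B,B]$, which is compact, and (\ref{eq:team}) is a uniformly convergent series of continuous functions.

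The construction depends on each past valuation report only through which prescribed report it equals, if any. This divides the public histories into countably many measurable classes. Making the same choices throughout each class gives measurable strategies.

\medskip\noindent\emph{Step 5: sequential rationality.}
Consider a first stage history in round $t$, and let all agents other than $i$ follow the strategies of Step 4. From then on only $i$ can misreport her type. By (\ref{eq:rank}), all second stage information sets reached in a round $s\ge t$ have rank below $2K_s$. The others therefore send corrected reports, which are their true valuations. So does $i$ if she follows her strategy. By Step 2, conditional on any path of types, her strategy yields $U_i(\theta_t)$ and no strategy yields more. This proves (S1).

Now consider a second stage information set $I$ of agent $i$. By (P1) and the previous paragraph, her best utility at $\omega\in I$ after reporting $z$ is
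\[
y_i+r_i(\hth,\hv_{-i})-D^2+\delta\,\E_{a,\theta_t}U_i ,
\]
and she attains it by following her strategy afterwards. Only $D$ depends on $z$. She therefore minimizes $g(z)=\E[D^2\mid I]$, a quadratic in $z$ with leading coefficient one.

The prescribed report $z^*$ minimizes $g$ on $[-B,B]$. If $\kappa(I)<2K_t$, then at each path she considers possible, at most one type report is false and everyone sends the corrected report. So $g(z^*)=0$ by Step 3. If $\kappa(I)=m\ge2K_t$, the terms of (\ref{eq:team}) that involve the report at $I$ add up to a positive multiple of $g$, and $z^*$ minimizes them by construction. In both cases,
\[
g(z)-g(z^*)=g'(z^*)(z-z^*)+(z-z^*)^2\ge(z-z^*)^2\qquad\text{for all }z\in[-B,B].
\]
This proves (S2) and completes the proof of sequential rationality.

At a path with at most one false type report in the current round, everyone sends the corrected report and $D=0$. A change of size $d$ then costs $d^2$ at that very path. This proves (S3).

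If $V$ is additively separable, prescribe the corrected report at all ranks in Step 4. Then $D=0$ at every path by Step 3, so (\ref{eq:team}) is minimized, and the argument for (S3) applies in every round.
\end{proof}

\subsection{Why individual fines would not work}

\begin{example}\label{ex}
Agent 1 is a vendor whose type is $\tH$ or $\tL$, drawn uniformly and independently in each round. Agent 2 is a hospital with a single type. We call the allocation $\{1,2\}$ \emph{trade}. Under trade, $(v_1,v_2)=(-2,3)$ at $\tH$ and $(v_1,v_2)=(-1,0)$ at $\tL$. All other subsets give zero valuations. SMTT, SA and PIV hold, $W_{-1}=W_{-2}=0$, and trade is efficient exactly at $\tH$.
\end{example}

Suppose the $\tL$ vendor reports $\tH$. In \mat, the hospital is fined $9$ for reporting its true valuation $0$, and nothing for reporting $3$. Given truthful play in later rounds, it will report $3$. The vendor can then earn $-1+3=2$ in this round, against $0$ from honesty. Keeping the type reports private does not help, because the hospital infers the report $\tH$ from the fact that trade took place.

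In \tally\ with zero offsets, the predicted total is $1$, and the vendor's corrected report is $-1+1-(-1)=1$. The hospital's unique best reply is its true valuation $0$. The vendor earns $-1$, so the lie does not pay.

\subsection{Ex-post individual rationality}

\begin{theorem}\label{thm:ir}
With the constant offsets $h_i=\inf_\theta W(\theta)$, \tally\ is w.p.\ EPIR. Under SMTT, SA and PIV, it is also w.p.\ EPIR with $h_i=W_{-i}$, and its payments at truthful reports are then those of \mat.
\end{theorem}

\begin{proof}
By Step 2 above, the truthful utility is $W-h_i$. This gives the first claim. Under SMTT, SA and PIV, the function $W_{-i}$ depends only on $\theta_{-i}$ and is admissible. Every policy that excludes $i$ is feasible in the full problem and gives $i$ zero valuation, so $W\ge W_{-i}$. The two mechanisms differ only in their fines, and these vanish at truthful reports.
\end{proof}

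\subsection{Computing the allocation and payment}

With $h_i=W_{-i}$, the designer solves the same $n+1$ Markov decision problems as for \mat. With constant offsets, one is enough. The discrepancy and a corrected report each take $O(n)$ further evaluations of the valuations. The designer never solves (\ref{eq:team}), which only describes the behavior of an agent who is certain that at least two current type reports are false.

\section{Discussion of More General Results}
\label{sec:general}

\subsection{Which outcomes can be made strict}

Fix an allocation rule $a:\Theta\to A$ and bounded functions $P_i:\Theta\to\mathbb R$. A stationary mechanism \emph{has outcome} $(a,P)$ if it uses $a$ and pays $P_i(\theta)$ when all reports are truthful at $\theta$. Let $U_i$ be the unique bounded solution of
\[
U_i(\theta)=v_i(a(\theta),\theta)+P_i(\theta)+\delta\,\E_{a(\theta),\theta}U_i .
\]
Call $\hth=(\hth_i,\theta_{-i})$ a \emph{silent lie} of $i$ at $\theta$ if $v_j(a(\hth),\theta)=v_j(a(\hth),\hth)$ for all $j\ne i$.

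\begin{theorem}\label{thm:char}
In every environment of Section~\ref{sec:model}, the following are equivalent.
\begin{enumerate}
\item[(a)] Some w.p.\ EPIC stationary mechanism has outcome $(a,P)$.
\item[(b)] For all $i$ and $\theta$, and every silent lie $\hth$ of $i$ at $\theta$,
\[
v_i(a(\hth),\theta)+P_i(\hth)+\delta\,\E_{a(\hth),\theta}U_i\le U_i(\theta).
\]
\item[(c)] Some stationary mechanism with outcome $(a,P)$ is w.p.\ EPIC, strictly EPIC in the second stage, and SSIC.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). After a silent lie, agent $i$ can report the valuation $v_i(a(\hth),\hth)$. All messages of the round then coincide with the truthful messages at $\hth$, so she is paid $P_i(\hth)$. If she is truthful afterwards, her utility is the left side of (b). Hence (b) holds.

Assume (b). Let $C=M+\max_i(\|P_i\|_\infty+2\|U_i\|_\infty)$, define $D$ by (\ref{eq:D}) with $a=a(\hth)$, and pay
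\[
p_i(\hth,\hv)=P_i(\hth)-C\cdot\mathbf 1\bigl\{\hv_j\ne v_j(a(\hth),\hth)\text{ for some }j\ne i\bigr\}-D^2 .
\]
This mechanism has outcome $(a,P)$ and satisfies (P1). Property (P2) holds with equality for a true report, by (b) for a silent lie, and by the choice of $C$ for any other lie. Steps 2--5 of the proof of Theorem~\ref{thm:main} now give (c). Finally, (c) implies (a) trivially.
\end{proof}

For $a=a^*$, this answers the characterization question of \citet{NZND15} at the level of the truthful payments of stationary mechanisms. Punishing lies that are exposed by payoff reports is an idea of \citet{Mezzetti07}, and (b) is a partial verification constraint in the spirit of \citet{GL86}. The new implication is (c): the agents who expose a lie can always be made to strictly prefer doing so.

\subsection{Ex-post strictness after two lies}

The restriction in (S3) to one false report cannot be dropped, even with richer mechanisms. Modify Example~\ref{ex} by giving the hospital two equally likely types, independent of everything else. Type $\tS$ has the valuations given there, and type $\tZ$ always has valuation zero. The vendor's valuations are unchanged. Trade is now efficient exactly at $(\tH,\tS)$.

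\begin{proposition}\label{prop:two}
In this environment, consider any two-stage mechanism that publishes all messages and allocates efficiently according to the reported types. Its second stage message sets may be arbitrary, and its bounded payments may depend on all past messages. It has no pure equilibrium in which types are reported truthfully at every history and, at every history, each second stage message is the unique best reply conditional on every realization of past and current types.
\end{proposition}

\begin{proof}
Suppose there is one, and let the reports in round $0$ be $(\tH,\tS)$. The vendor does not observe the hospital's true initial type, and that type affects only a sunk valuation. So for a given initial type of the vendor, and given later messages and types, the hospital faces the same decision problem whether its initial type was $\tS$ or $\tZ$. By uniqueness of best replies, it uses the same continuation strategy at the true initial profiles $(\tH,\tS)$ and $(\tH,\tZ)$. The same holds for $(\tL,\tS)$ and $(\tL,\tZ)$. It cannot distinguish $(\tH,\tZ)$ from $(\tL,\tZ)$. Hence its continuation strategy is the same at $(\tH,\tS)$ and at $(\tL,\tS)$.

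Let $u_{\tH}$ and $u_{\tL}$ be the vendor's equilibrium utilities given its initial type. If the $\tL$ vendor behaves throughout as though its initial type were $\tH$, it induces the same distribution of messages and payments as the $\tH$ vendor. It also saves a cost of $1$ whenever trade occurs in round $0$. Thus $u_{\tL}\ge u_{\tH}+\frac12$. If the $\tH$ vendor imitates $\tL$, there is no trade in round $0$ and it gets $u_{\tL}$. Thus $u_{\tH}\ge u_{\tL}$, a contradiction.
\end{proof}

\subsection{Noisy payoffs}

Both \mat\ and \tally\ rely on valuations being observed exactly. In a \emph{finite noisy environment}, $\Theta$ is finite, and agent $j$ receives and privately observes a random payoff $y_j$ in a finite set $Y_j\subset[-M,M]$. The joint law of the payoffs and the next type profile is commonly known and depends only on the current $(a,\theta)$. The marginal law $f_j(\cdot\mid a,\theta)$ of $y_j$ has mean $v_j(a,\theta)$. Agents observe the allocation.

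For an instance, return to Example~\ref{ex} and let the hospital's payoff from trade be $4$ or $-1$. It is $4$ with probability $4/5$ at $\tH$ and $1/5$ at $\tL$, independently of everything else. Call a pure equilibrium strategy \emph{strict} if every strategy that changes the agent's messages with positive probability lowers her utility.

\begin{proposition}\label{prop:noise}
In this instance, no mechanism with bounded payments has a Bayesian Nash equilibrium that is efficient with probability one and in which the hospital's strategy is strict. This holds for arbitrary message sets, disclosure rules and dependence on history.
\end{proposition}

\begin{proof}
Suppose there is one, and let $\beta$ be the hospital's strategy. For $y\in\{4,-1\}$, let $\beta^y$ act like $\beta$, except that after trade in round $0$ it acts as if that round's payoff had been $y$. In equilibrium, trade occurs in round $0$ exactly at $\tH$. Conditional on trade, the payoff is therefore independent of all earlier events and all later types, and it affects play only through the hospital's messages. So the utility of $\beta$ is $4/5$ times that of $\beta^4$ plus $1/5$ times that of $\beta^{-1}$.

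Both strategies must then be best replies. By strictness, both send the same messages as $\beta$ almost surely. Hence the law of later messages, allocations and payments is the same for the two values of the initial payoff. An $\tL$ vendor who imitates $\tH$ changes only the probabilities of these two values and its own cost, so $u_{\tL}\ge u_{\tH}+1$. As before, $u_{\tH}\ge u_{\tL}$, a contradiction.
\end{proof}

An arbitrarily small loss of welfare removes the obstacle.

\begin{theorem}\label{thm:noise}
For every finite noisy environment and every $\varepsilon>0$, there is a randomized two-stage mechanism with private messages and bounded payments that has a perfect Bayesian equilibrium with the following properties.
\begin{enumerate}
\item[(i)] All beliefs follow from Bayes' rule, and types are reported truthfully at every history.
\item[(ii)] Every message other than a type report, and in particular every second stage message, is the unique best reply at its information set.
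\item[(iii)] Expected discounted welfare is at least $\E W(\theta_0)-\varepsilon$.
\end{enumerate}
\end{theorem}

The mechanism asks each agent to forecast the others' type reports, as in peer prediction \citep{MRZ05}. Following \citet{WP12}, it asks both before and after she sees her payoff. The forecasts may not identify the payoff, but they identify a sufficient statistic, from which the Rao--Blackwell construction recovers an unbiased estimate. The allocation is smoothed by an entropy term, as in the static mechanism of \citet{HK12}.

\begin{proof}
\emph{Step 1: the allocation.}
Choose $\tau>0$ with $\tau\log|A|\le(1-\delta)\varepsilon$. By the contraction principle, there is a unique solution of
\[
W_\tau(\theta)=\tau\log\sum_{a}e^{Q_\tau(a,\theta)/\tau},\qquad Q_\tau(a,\theta)=V(a,\theta)+\delta\,\E_{a,\theta}W_\tau .
\]
Put $x_\theta(a)=e^{(Q_\tau(a,\theta)-W_\tau(\theta))/\tau}>0$. Write $\Ent$ for entropy and $\KL$ for relative entropy. Every lottery $x$ on $A$ satisfies
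\begin{equation}\label{eq:gibbs}
\sum_ax(a)Q_\tau(a,\theta)+\tau\Ent(x)=W_\tau(\theta)-\tau\KL(x\,\|\,x_\theta).
\end{equation}
We have $W_\tau\ge W$, since the operator defining $W_\tau$ is monotone and dominates the one defining $W$. By (\ref{eq:gibbs}), the policy $x_\theta$ has welfare at least $W_\tau-\tau\log|A|/(1-\delta)$. So (iii) will follow from (i).

Let $\gamma>0$ be the least value of $\tau\KL(x_{\theta'}\|x_\theta)$ over the finitely many pairs with $x_{\theta'}\ne x_\theta$, or $1$ if there is no such pair. Put $\eta=(1-\delta)\gamma/4$.

\medskip\noindent\emph{Step 2: the mechanism.}
In the first stage, agent $j$ sends a type $\hth_j$ and a forecast $b_j$, which is a distribution on $\Theta_{-j}$. The designer draws $a$ from $x_{\hth}$ and announces it. In the second stage, $j$ sends another such forecast $q_j$. For $y\in Y_j$, the designer computes
\[
w(y,\theta_{-j})=b_j(\theta_{-j})\,x_{(\hth_j,\theta_{-j})}(a)\,f_j\bigl(y\mid a,(\hth_j,\theta_{-j})\bigr),\qquad w(y)=\sum_{\theta_{-j}}w(y,\theta_{-j}).
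\]
Let $C_j$ be the set of $y$ with $w(y)>0$ and $w(y,\cdot)/w(y)=q_j$. The estimate $\hat y_j$ is the mean of $C_j$ with weights $w(y)$, or $0$ if $C_j$ is empty.

Agent $j$ receives two payments, using fresh independent randomization.
\begin{itemize}
\item A \emph{score}. The designer draws a \emph{probe} $z_j$, which is $\hth_{-j}$ with probability $1/2$ and otherwise is drawn from the uniform distribution $\nu$ on $\Theta_{-j}$. The score is $\eta[S(b_j,z_j)+S(q_j,z_j)]$. Here $S(q,z)=-\|\frac12(q+\nu)-e_z\|_2^2\in[-2,0]$, and $e_z$ is the point mass at $z$.
\item A \emph{prize} in $\{-R,R\}$ with mean $\sum_{k\ne j}\hat y_k+\tau\Ent(x_{\hth})$, where $R=nM+\tau\log|A|$. Both values always have positive probability.
\end{itemize}
She is told only the allocation, her probe and her prize.

\medskip\noindent\emph{Step 3: strategies and beliefs.}
Each agent reports her true type. Each of her forecasts is the conditional distribution of the others' current types given her history, computed on the assumption that they follow these strategies. This defines the strategies by induction on time.

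Every allocation, probe and prize has positive probability whatever messages are sent. So Bayes' rule applies at every history, with the agent's own messages treated as given. For the same reason, the support of $b_j$ is exactly the set of profiles $\theta_{-j}$ that are compatible with the past allocations and with $j$'s own types and payoffs. It contains the true profile even if other agents have deviated.

\medskip\noindent\emph{Step 4: the estimates.}
Suppose $k$ follows her strategy, and let the others behave arbitrarily. By Bayes' rule, $q_k=w(y_k,\cdot)/w(y_k)$. Associate with each $y\in Y_k$ the vector of likelihoods $f_k(y\mid a,(\theta_k,\theta_{-k}'))$, indexed by $\theta'_{-k}$ in the support of $b_k$. Group the $y$ with nonzero vectors into classes with proportional vectors. Then $C_k$ is the class of $y_k$.

On each class, and for each $\theta'_{-k}$ in the support, $f_k(\cdot\mid a,(\theta_k,\theta'_{-k}))$ is a multiple of $w(\cdot)$. So $\hat y_k$ is the conditional mean of the payoff given its class, under any profile in the support that gives this class positive probability. This has two consequences.
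\begin{itemize}
\item The true profile is in the support. Hence, conditional on the entire history up to the allocation, $\hat y_k$ has mean $v_k(a,\theta)$.
\item The estimate depends on $b_k$ only through its support. By Step 3, it is a function of the allocations and of $k$'s own types and payoffs alone.
\end{itemize}

\medskip\noindent\emph{Step 5: incentives.}
Let all agents other than $i$ follow their strategies. By Step 4, her messages affect the joint law of the types, allocations, payoffs, her probes and her prizes only through the lotteries $x_{\hth}$. In particular, her forecasts affect neither what she learns nor any part of her utility except her scores. If her belief about $\theta_{-i}$ is $\beta$, her probe has law $\frac12(\beta+\nu)$. Forecasting $q$ instead of $\beta$ then costs her $\eta\|q-\beta\|_2^2/4$. This proves (ii), once we show that true type reports are optimal.

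Fix a first stage history of $i$ in round $t$ and a continuation strategy $\sigma$. We may take $\sigma$ to be pure, and so regard it as a function of her observations. Let $\sigma'$ report true types and make the same forecasts as $\sigma$ on the same observations. Let $T\ge t$ be the first round in which $\sigma$ produces $x_{\hth_T}\ne x_{\theta_T}$, with $\delta^{T-t}=0$ if there is none.

The plays under $\sigma$ and $\sigma'$ can be coupled so that the types and her observations agree until the type reports of round $T$. Each round's score lies in $[-4\eta,0]$. So in scores, $\sigma$ gains over $\sigma'$ at most
\[
\frac{4\eta}{1-\delta}\,\E\,\delta^{T-t}=\gamma\,\E\,\delta^{T-t}.
\]
By Step 4, her payoff plus her prize in round $s$ has conditional mean $\sum_ax_{\hth_s}(a)V(a,\theta_s)+\tau\Ent(x_{\hth_s})$. Applying (\ref{eq:gibbs}) and telescoping, the expected discounted sum of these terms is
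\[
\E\,W_\tau(\theta_t)-\E\sum_{s\ge t}\delta^{s-t}\,\tau\KL(x_{\hth_s}\|\,x_{\theta_s}).
\]
The subtracted term is zero under $\sigma'$ and at least $\gamma\,\E\,\delta^{T-t}$ under $\sigma$. Thus $\sigma'$ is at least as good as $\sigma$. Replacing the forecasts of $\sigma'$ by her true beliefs can only help, and yields her prescribed strategy.
\end{proof}

In the instance of Proposition~\ref{prop:noise} the hospital has a single type, so (ii) makes its strategy strict. Theorem~\ref{thm:noise} therefore fails for $\varepsilon=0$.

\section{Conclusions and Future Work}
\label{sec:concl}

With countable type spaces and exactly observed valuations, fining the total discrepancy makes the second stage both strict and sequentially rational, at no cost in welfare or equilibrium payments. In finite noisy environments, strictness may require a loss of welfare, but in Bayesian equilibrium the loss can be made as small as desired.

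These results assert the existence of an equilibrium and not its uniqueness. For instance, the second stage of \tally\ also has an equilibrium in which every agent repeats the valuation predicted by the type reports. Our mechanisms are not budget balanced either. It would be interesting to know whether SSIC can be combined with budget balance, as in \citet{HL16}, once (S1) is relaxed to a Bayesian requirement, and whether the belief construction extends to uncountable type spaces.

\end{document}
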